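# One Mark versus All Closed Walks: Tight Separations for Centrality-Based Subgraph GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph GNNs can be made cheap by marking only the $T$ nodes of highest Subgraph Centrality. Southern et al. (2025) proved that the resulting models are incomparable with message passing on Centrality-based Structural Encodings (CSEs), by exhibiting a separating pair of graphs in each direction. We determine how large this incomparability is and where it ends. For graphs with $n$ nodes and $m$ edges, where $Cn\le m\le n^2/\log^3 n$, each method tells apart $2^{\Theta(m\log(n^2/m))}$ graphs on which the other is constant. This is a constant power of the number of all such graphs, so the exponent is optimal up to a constant factor. One direction needs a single mark, placed anywhere. The other persists when a $1-\varepsilon$ fraction of the nodes is marked. We also find the exact bag size at which marking subsumes CSEs: this happens if and only if $T\ge n-5$. Finally, combining CSEs with one mark separates $2^{\Omega(n^2/\log n)}$ graphs on which both methods fail when used alone.

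## 1. Introduction

Message Passing Neural Networks (MPNNs) separate no more graphs than color refinement (Xu et al., 2019; Morris et al., 2019). Two common remedies are to add structural encodings to the node features, and to process a bag of copies of the graph with one node marked in each. HyMN (Southern et al., 2025) uses both. It gives each node its closed-walk counts, called CSEs, and marks only the $T$ nodes for which a weighted sum of these counts is largest.

The main theoretical result behind HyMN is that neither component subsumes the other (Southern et al., 2025, Theorems 4.1 and 4.2). One mark separates two 12-node vertex-transitive graphs with equal CSEs. Conversely, CSEs separate two graphs on $7T$ nodes that top-$T$ marking confuses. The same work shows that the full bag recovers CSEs.

These results do not say how much information either method can lose. They also leave open all bag sizes between $n/7$ and $n$, and whether the hybrid can do more than its two components run side by side.

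**Our approach.** We replace separating pairs by families of essentially the largest possible size. To hide information from closed walks, we store it in perfect matchings whose contributions to the walk counts cancel. The sunflower lemma shows that a constant fraction of the information survives the cancellation. To hide information from marking, we place it in a region of low centrality.

Our **contributions** are:

1. Separations of optimal order in both directions, from linear to nearly quadratic numbers of edges (Theorems 4.1 and 4.2).
2. The exact threshold $T=n-5$ at which top-$T$ marking subsumes CSEs (Theorem 4.3).
3. A proof that HyMN with one mark separates graphs that neither of its components separates (Theorem 4.4).

## 2. Related Work

**Subgraph GNNs and sampling.** Bevilacqua et al. (2022) introduced DS-GNNs, which process subgraphs independently, and DSS-GNNs, which also aggregate each node's states across the bag. Bevilacqua et al. (2024) showed that certain disjoint unions of circulant graphs need one mark per component. The closest work to ours is Southern et al. (2025). We reuse their device of hiding a hexagon or two triangles under a universal node.

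**Walk counts and individualization.** Rattan and Seppelt (2023) and Arvind et al. (2024) compare spectral invariants with color refinement after one node is individualized. The latter characterize these invariants by walk counts and separate them from individualization by explicit pairs. Theorem 4.1(c) gives a superexponential family against the strongest invariant of their hierarchy. Latin square graphs are a classical source of $n^{\Omega(n)}$ graphs with equal closed-walk counts. They are strongly regular, however, so one mark does not separate them.

**Cospectral graphs and designs.** Splitting the adjacency operator along an equitable partition is standard in work on switching and lifts (Godsil and McKay, 1982; Bilu and Linial, 2006). Our arrays of matchings are relatives of orthogonal arrays and partial Hadamard matrices. The enumerations of Kuperberg et al. (2017) and Davis (2026) require one dimension to be polynomially larger than the other. We need nearly equal dimensions, and obtain them by allowing empty entries. The counting uses the pigeonhole idea of Siegel's lemma, and the idea of Erdős and Sárközy (1992) of extracting disjoint sets with equal sums from a sunflower.

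## 3. Problem Setting

Graphs are simple and unattributed, $A$ is the adjacency matrix, and $\mathcal N(v)$ is the neighborhood of $v$. Logarithms are binary. Put
$$\Lambda(n,m)=m\log(n^2/m).$$
For $m\le n^2/2$, at most $(en^2/2m)^m\le 2^{2\Lambda(n,m)}$ graphs on $n$ nodes have at most $m$ edges.

**Encodings and centrality.** The CSE of order $K$ of a node $v$ is $((A^k)_{vv}/k!)_{0\le k\le K}$. A *CSE-MPNN* is an MPNN that receives these features, for any $K$. The Subgraph Centrality (Estrada and Rodríguez-Velázquez, 2005) is
$$\mathrm{sc}(v)=\sum_{k\ge0}(A^k)_{vv}/k!.$$
All results also hold if this series is truncated at any order at least 2. The *top-$T$ policy* selects the $T$ most central nodes, called roots, and breaks ties by node index.

**Subgraph GNNs.** In negative results, a *top-$T$ Subgraph GNN* is any MPNN without CSEs, possibly with global readouts between layers, in which every root is labeled with its rank. This class contains DS-GNNs and DSS-GNNs on the top-$T$ bag, since a node can store its states in all subgraphs as one vector. Positive results name the architecture they use.

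**Color refinement.** In each round, a node's new color consists of its old color and the multiset of its neighbors' colors. A node is *solitary* if no other node of its graph has its color. A partition is *equitable* if the number of neighbors of a node in a cell depends only on that cell and on the node's own cell. These numbers form the *quotient matrix*. We use two standard facts.

- **(F1)** For any finite set of colored graphs and any $L$, some $L$-layer MPNN separates all pairs whose round-$L$ color histograms differ (Xu et al., 2019; Morris et al., 2019).
- **(F2)** Suppose graphs on the same node set share an equitable partition and its quotient matrix, and have the same initial features, constant on cells. Then every MPNN, even with global readouts, gives them the same output. Indeed, by induction on layers, a node's state depends only on its cell.

## 4. Expressivity of Marking and CSEs

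Proofs are in Appendix A.

**One mark can reveal a constant fraction of all the information in a graph.** We first strengthen the separation of top-1 marking from CSEs.

**Theorem 4.1.** *There are constants $C,c>0$ such that the following holds for all large $n$. In each case below there is a family of pairwise non-isomorphic connected graphs, of a common order at most $n$, with two properties. Every CSE-MPNN is constant on the family. An 8-layer DS-GNN without CSEs identifies every member from one marked subgraph, whichever node is marked.*

*(a) If $Cn\le m\le n^2/\log^3 n$, the family has at least $2^{c\Lambda(n,m)}$ members, each with at most $m$ edges.*

*(b) With no restriction on edges, it has at least $2^{cn^2/\log n}$ members.*

*(c) It has at least $n^{cn}$ members, and they are also indistinguishable by pairwise walk refinement.*

Pairwise walk refinement (Arvind et al., 2024) uses the sequences $w(u,v)=((A^k)_{uv})_{k\ge0}$. It starts from $\chi(u)=w(u,u)$ and repeatedly appends to $\chi(u)$ the multiset of pairs $(w(u,v),\chi(v))$ over all nodes $v$.

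By the count in Section 3, the exponent in (a) is optimal up to a constant factor, and that in (b) up to a factor $O(\log n)$. Since the marked node is arbitrary, the theorem covers the top-1 policy under every tie-breaking rule, as well as random and learned policies.

**Triangle counts can reveal as much, even against a large bag.** The reverse separation has the same order.

**Theorem 4.2.** *In each case below there is a family of connected $n$-node graphs on which every top-$T$ Subgraph GNN is constant and some CSE-MPNN of order 3 is injective.*

*(a) For each $\varepsilon>0$ there are $C,c>0$ with the following property. If $n$ is large, $Cn\le m\le n^2/2$ and $T\le(1-\varepsilon)n$, then the family has at least $2^{c\Lambda(n,m)}$ members, each with at most $m$ edges.*

*(b) If $T\ge1$ and $\nu=n-T\to\infty$, the family has $2^{(1/2-o(1))\nu^2}$ members. No family with these properties has more than $2^{\binom\nu2}$ members.*

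**Marking subsumes CSEs exactly when at most five nodes are left out.** The next result closes the range $n/7<T<n$.

**Theorem 4.3.** *Let $1\le T\le n$.*

*(a) If $T\le n-6$, some two connected $n$-node graphs are separated by a CSE-MPNN of order 3 and by no top-$T$ Subgraph GNN.*

*(b) If $T\ge n-5$, any two $n$-node graphs separated by a CSE-MPNN are separated by a DSS-GNN without CSEs, whichever $T$ distinct roots are selected in each graph.*

For (b), we show that a DSS-GNN can count all closed walks that visit a root. The other closed walks stay in a graph too small to conceal anything from color refinement.

**The hybrid exceeds its components taken together.** In our last family, CSEs are needed to pass the information from the mark to the rest of the graph.

**Theorem 4.4.** *For each $\varepsilon>0$ and all large $n$, there are $2^{\Omega_\varepsilon(n^2/\log n)}$ connected $n$-node graphs on which every CSE-MPNN is constant, every top-$T$ Subgraph GNN with $T\le(1-\varepsilon)n$ is constant, and some HyMN model with $T=1$, $K=3$ and a DS-GNN backbone is injective.*

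## 5. Conclusions

Closed-walk encodings and centrality-based marking can each miss a constant fraction of the bits needed to specify a graph, while the other method recovers them. Enlarging the bag removes the need for CSEs only when at most five nodes remain unselected. Using both methods in one network is more expressive than combining their separate outputs.

**Limitations and future work.** For dense graphs, a factor $\log n$ separates the exponent in Theorem 4.1(b) from the trivial upper bound. We determine the leading constant only in Theorem 4.2(b). The positive parts of Theorems 4.2–4.4 allow depth growing with $n$. All results concern worst-case separation rather than training or generalization.

## References

- Arvind, V., Fuhlbrück, F., Köbler, J., Verbitsky, O. On a hierarchy of spectral invariants for graphs. STACS, 2024. arXiv:2310.04391.
- Bell, T., Chueluecha, S., Warnke, L. Note on sunflowers. Discrete Math., 2021. arXiv:2009.09327.
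- Bevilacqua, B., et al. Equivariant subgraph aggregation networks. ICLR, 2022.
- Bevilacqua, B., Eliasof, M., Meirom, E., Ribeiro, B., Maron, H. Efficient subgraph GNNs by learning effective selection policies. ICLR, 2024.
- Bilu, Y., Linial, N. Lifts, discrepancy and nearly optimal spectral gap. Combinatorica, 2006.
- Davis, D. Counting partial Hadamard matrices in the cubic regime. arXiv:2603.30013, 2026.
- Erdős, P., Sárközy, A. Arithmetic progressions in subset sums. Discrete Math., 1992.
- Estrada, E., Rodríguez-Velázquez, J. A. Subgraph centrality in complex networks. Phys. Rev. E, 2005.
- Godsil, C., McKay, B. Constructing cospectral graphs. Aequationes Math., 1982.
- Kuperberg, G., Lovett, S., Peled, R. Probabilistic existence of regular combinatorial structures. Geom. Funct. Anal., 2017.
- Liebenau, A., Wormald, N. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. J. Eur. Math. Soc., 2024. arXiv:1702.08373.
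- van Lint, J. H., Wilson, R. M. *A Course in Combinatorics*, 2nd ed. Cambridge, 2001.
- Morris, C., et al. Weisfeiler and Leman go neural. AAAI, 2019.
- Rattan, G., Seppelt, T. Weisfeiler–Leman and graph spectra. SODA, 2023.
- Southern, J., Eitan, Y., Bar-Shalom, G., Bronstein, M., Maron, H., Frasca, F. Balancing efficiency and expressiveness: Subgraph GNNs with walk-based centrality. ICML, 2025. arXiv:2501.03113.
- Xu, K., Hu, W., Leskovec, J., Jegelka, S. How powerful are graph neural networks? ICLR, 2019.

## A. Claims and Proofs

### A.1. Proof of Theorem 4.1

Let $q,r\ge2$ and $N\ge0$, and let $J$ be the $q\times q$ all-ones matrix. An *array* is an $r\times N$ table $\Pi=(P_{ij})$ whose entries are $q\times q$ permutation matrices or zero. Its *support* is the set of nonzero positions. It is *balanced* if its first row has no zero entry and
$$\sum_j P_{ij}P_{i'j}^\top\ \text{ is a multiple of }J\qquad\text{for all } i\ne i'.$$
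We view a Latin square as a sequence $M=(M_1,\dots,M_q)$ of permutation matrices with sum $J$.

**The graph $G(\Pi,M)$.** Let $\Pi$ be balanced and put $R=r+(r-1)q$. The nodes are grouped into *fibers*, each a copy of $[q]$:

- row fibers $X_1,\dots,X_r$;
- data fibers $Y_1,\dots,Y_N$, where the $(X_i,Y_j)$ block of $A$ is $P_{ij}$;
- link fibers $L_{i,t}$ for $2\le i\le r$ and $t\in[q]$, where the $(X_1,L_{i,t})$ block is $I$ and the $(X_i,L_{i,t})$ block is $M_t$;
- padding fibers $Z_1,\dots,Z_{2R}$ matched to $X_1$ by $I$, and $Z'_1,\dots,Z'_{2R}$ matched to $X_2$ by $I$.

Call the $R$ row and link fibers *control fibers*, and process them in a fixed order. Join each one completely to $Z_1,\dots,Z_s$, except that $X_1$ is joined to $Z'_1,\dots,Z'_s$. Here $s\in\{R+1,\dots,2R\}$ is the least value that gives the fiber a degree different from those of the earlier control fibers. At most $R-1$ values are excluded, so $s$ exists. It depends only on the support of $\Pi$.

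Control nodes have degree at least $q(R+1)$, and all other nodes have degree at most $qR+1$. Thus each control fiber is exactly the set of nodes of some degree. Every edge has a control endpoint. The graph is connected, since $X_1\cup Z'_1$ is connected and every fiber is reached from $X_1$ through matchings. Using $R\le2rq$, we get
$$|V|=q(N+5R)\le qN+10rq^2,\qquad |E(G)|\le qrN+12r^2q^4. \tag{1}$$

**Lemma A.1.** *Fix $q,r,N$ and a support. Every CSE-MPNN is constant on the graphs $G(\Pi,M)$ with $\Pi$ balanced and of that support. If $r=2$ and $N=0$, pairwise walk refinement does not distinguish them either.*

*Proof.* Every block of $A$ is $0$, $J$ or a permutation matrix. So the fibers form an equitable partition, and its quotient matrix $\bar A$ depends only on the support. The matrix $A$ commutes with the projection $E=I\otimes J/q$, and $A^kE=\bar A^k\otimes J/q$.

Put $E^\perp=I-E$ and $\Phi=I_q-J/q$. Multiplication by $E^\perp$ annihilates the blocks $J$. Hence
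$$AE^\perp=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}E^\perp,$$
where $B=(B_{i\gamma})$ records the matchings between the row fibers $X_i$ and the other fibers $\gamma$.

The $(i,i)$ block of $BB^\top$ is $d_iI$, where $d_i$ is the number of matchings at $X_i$. Every other block is a multiple of $J$. Indeed, data fibers contribute such a multiple by balance, link fibers contribute $J$ or $0$, and padding fibers contribute $0$. For $k\ge0$ we therefore have
$$\begin{aligned}
(A^{2k}E^\perp)_{X_i,X_i}&=d_i^k\,\Phi,\\
(A^{2k+1}E^\perp)_{X_i,\gamma}&=d_i^k\,B_{i\gamma}\Phi,\\
(A^{2k+2}E^\perp)_{\gamma,\delta}&=\sum_i d_i^k\,B_{i\gamma}^\top B_{i\delta}\Phi .
\end{aligned}\tag{2}$$
Up to transposition, all remaining blocks of positive powers vanish. Now $B_{i\gamma}^\top B_{i\gamma}$ is $0$ or $I$, according to the support. So $(A^k)_{vv}$ depends only on $k$, the support and the fiber of $v$, and (F2) applies.

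Let $r=2$ and $N=0$. Each block in (2) involves at most one permutation matrix, independent of $k$, except when $\gamma=L_{2,t}$ and $\delta=L_{2,t'}$. That block involves $I$ and $M_t^\top M_{t'}$. These are equal if $t=t'$, and have disjoint supports otherwise. In all cases, the multiset of sequences $w(u,v)$, as $v$ ranges over a fiber, depends only on that fiber and the fiber of $u$, and not on $M$. By induction on rounds, the color of $u$ in pairwise walk refinement depends only on its fiber. ∎

**Lemma A.2.** *After any node of $G(\Pi,M)$ is marked, the round-8 color histogram determines the graph up to isomorphism.*

*Proof.* Suppose $u$ is solitary in round $\ell$ and has exactly one neighbor $v$ in some control fiber. Then $v$ is solitary in round $\ell+1$, because its color records both its degree and its adjacency to $u$.

Starting from the mark, at most three such steps reach a node $a\in X_1$. The longest route is $Z'_s\to X_2\to L_{2,1}\to X_1$. The next four steps make the following nodes solitary, in order:

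1. the neighbor of $a$ in each link fiber;
2. all nodes of $X_2,\dots,X_r$, since $\sum_tM_t=J$;
3. all link nodes;
4. all nodes of $X_1$.

So every control node is solitary in round 7. The round-8 color of any node gives its own round-7 color and lists its control neighbors. This describes every edge. ∎

It remains to count balanced arrays with a common support. We use the following sunflower bound (Bell et al., 2021, Theorem 1). There is a constant $C_0$ such that, for $q,k\ge2$, any family of at least $(C_0q\log k)^k$ distinct $k$-element sets contains $q$ sets whose pairwise intersections all coincide.

**Lemma A.3.** *There is a constant $C_1$ such that the following hold.*

*(i) If $q\ge5$ and $N\ge C_1rq^3\log^2(rq)$, some support carries $2^{\Omega(rNq\log q)}$ balanced arrays, with an absolute implied constant.*

*(ii) If $q=2$, $N\geq 1$ and $N\ge32r\log(N+1)$, some support carries at least $2^{rN/16}$ balanced arrays.*

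*Proof of (i).* **Step 1: equal sums.** Put $D=rq^2$, $k=\lceil2D\log D\rceil$ and $N_0=\lceil2C_0qk\log k\rceil$. Since $D\ge50$, we have $k+1\le D^2$, and so $(k+1)^D\le2^k$. Choose $C_1$ so that the hypothesis gives $N\ge2N_0$.

Consider a list of $N_0$ vectors in $\{0,1\}^D$. It has at least $(N_0/k)^k\ge2^k(C_0q\log k)^k$ index sets of size $k$. These have at most $(k+1)^D\le2^k$ different sums. Hence some $q$ distinct index sets with the same sum form a sunflower. Removing their common intersection leaves $q$ disjoint nonempty index sets with equal sums.

Given $N$ vectors, repeat this on unused indices while at least $N_0$ remain, and take unions. We obtain disjoint sets $S_0,\dots,S_{q-1}$ that have equal sums and together cover at least $N/2$ indices.

**Step 2: balancing a table.** Let $Q=(Q_{ij})$ be any $r\times N$ table of permutation matrices. Let $\Gamma$ be the cyclic shift matrix, so that $\sum_{t=0}^{q-1}\Gamma^t=J$. Set $P_{1j}=Q_{1j}$.

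Suppose the rows before $i$ have been constructed. Apply Step 1, with a fixed rule for all choices, to the vectors
$$\big(Q_{ij}P_{i'j}^\top\big)_{i'<i},\qquad j\in[N].$$
Set $P_{ij}=\Gamma^tQ_{ij}$ for $j\in S_t$, and $P_{ij}=0$ for uncovered $j$. For each $i'<i$, the matrix $H=\sum_{j\in S_t}Q_{ij}P_{i'j}^\top$ does not depend on $t$. Thus
$$\sum_jP_{ij}P_{i'j}^\top=\sum_t\Gamma^tH=JH.$$
This is a multiple of $J$, because $H$ is a sum of permutation matrices. So the resulting array is balanced.

**Step 3: counting.** Record at each position the shift used, or that the entry is zero. There are at most $(q+1)^{rN}$ records, so some record arises from at least $(q!/(q+1))^{rN}$ tables $Q$.

This record fixes a support of size at least $rN/2$. Given the record, the output array determines $Q$ on that support. Each output therefore comes from at most $(q!)^{rN/2}$ of these tables. The number of distinct outputs is at least $(\sqrt{q!}/(q+1))^{rN}$, which is $2^{\Omega(rNq\log q)}$ for $q\ge5$.

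*Proof of (ii).* Write $+1$ for the identity and $-1$ for the transposition. An array with full first row is balanced exactly when its rows, as vectors in $\{0,\pm1\}^N$, are orthogonal.

Take the first row to be all ones. Draw each other row independently as $x-y$, with $x,y$ independent and uniform in $\{0,1\}^N$. The inner products of $x$ with the earlier rows take at most $(N+1)^r$ joint values. By Cauchy–Schwarz, $x$ and $y$ give the same values with probability at least $(N+1)^{-r}$. So the array is balanced with probability at least $\delta=(N+1)^{-r^2}$.

Put $h=(r-1)N$. The hypothesis gives $\delta^2\ge2^{-h/8}$. By Hoeffding's inequality, fewer than $h/4$ of the random entries are nonzero with probability at most $e^{-h/8}\le\delta^2\le\delta/2$. Hence some support with at least $h/4$ such entries has conditional probability of balance at least $\delta/2$.

Given the support, these entries have independent uniform signs. The support thus carries at least $2^{h/4}\delta/2\ge2^{h/8}\ge2^{rN/16}$ balanced arrays. ∎

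*Proof of Theorem 4.1.* It suffices to count non-isomorphic graphs $G(\Pi,M)$ with a common support. Lemma A.1 then gives the negative statements. Lemma A.2 and (F1) give an 8-layer network whose outputs on marked copies of non-isomorphic graphs differ. A final MLP maps these finitely many outputs to the index of the graph.

(a) Put
$$r=\lfloor m/(2n)\rfloor,\qquad \rho=n/r,\qquad q=\lfloor\rho^{1/16}\rfloor,\qquad N=\lfloor n/(2q)\rfloor.$$
Since $\rho\ge n^2/m\ge\log^3n$, we have $q\to\infty$ and
$$rq^4\log^2n\le n\rho^{-3/4}\log^2n=o(n).$$
So Lemma A.3(i) applies, and by (1) the graphs have at most $n$ nodes and at most $m$ edges.

For a fixed $M$ we obtain $2^{\Omega(rn\log\rho)}\ge2^{c'\Lambda(n,m)}$ labeled graphs, with $c'$ absolute. Each isomorphism class contains at most $2^{n\log n}$ of them. In our range $\Lambda$ increases with $m$, so $\Lambda(n,m)\ge Cn\log(n/C)$. For large $C$, at least $2^{c'\Lambda(n,m)/2}$ classes remain.

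(b) Take $q=2$, $N=\lfloor n/4\rfloor$ and $r=\lfloor N/(32\log(N+1))\rfloor$. By (1), the graphs have at most $n$ nodes. Lemma A.3(ii) gives at least $2^{rN/16}/n!=2^{\Omega(n^2/\log n)}$ classes.

(c) Take $r=2$, $N=0$, and the largest $q$ with $5q(q+2)\le n$. There are at least $(q!)^{2q}/q^{q^2}$ Latin squares (van Lint and Wilson, 2001, Chapter 17). An isomorphism between two of our graphs preserves degrees, and hence each control fiber. Moreover, $M_t$ records which nodes of $X_2$ and $X_1$ have a common neighbor in $L_{2,t}$. So isomorphic graphs come from squares that differ by permutations of $X_1$ and $X_2$. Dividing by $(q!)^2$ leaves $q^{(1-o(1))q^2}=n^{\Omega(n)}$ classes. ∎

### A.2. Proof of Theorem 4.2

We first control which nodes the policy selects.

**Lemma A.4.** *(i) If $\mathcal N(u)\setminus\{z\}\subsetneq\mathcal N(z)\setminus\{u\}$, then $\mathrm{sc}(u)<\mathrm{sc}(z)$.*

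*(ii) Let $V=Z\sqcup W\sqcup U$ and $\Delta\ge1$. Suppose $G[U]$ has maximum degree at most $\Delta$, and $G[W]$ is a disjoint union of cliques of size at least $\Delta+2$. Suppose also that $W$ is completely joined to $Z$ and has no edge to $U$. Then $\mathrm{sc}(u)<\mathrm{sc}(w)$ for all $u\in U$ and $w\in W$.*

*Proof.* In both cases the degrees give a strict inequality for closed walks of length 2. We prove the weak inequality for each length $k\ge2$.

(i) Take a closed walk at $u$. If it avoids $z$, replace each occurrence of $u$ by $z$. This gives a closed walk at $z$ that avoids $u$.

Otherwise, write the walk as $\omega_1\omega_2\omega_3$, where $\omega_2$ ends at the first visit to $z$ and starts at the last visit to $u$ before it. Replace $u$ by $z$ in $\omega_1$, then append the reversal of $\omega_2$ and the reversal of $\omega_3$. This gives a closed walk at $z$ that visits $u$. The same decomposition with $u$ and $z$ exchanged recovers the three parts. Hence the whole map is injective.

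(ii) At most $\Delta^{k-1}$ closed walks at $u$ avoid $Z$, and at least $(\Delta+1)\Delta^{k-2}$ closed walks at $w$ do.

Cut every other closed walk at its first and last visits to $Z$, and fix the middle part and the lengths of the two ends. An end of length $a$ that meets $Z$ at a prescribed node can be chosen in at most $\Delta^{a-1}$ ways for $u$. It can be chosen in at least $(\Delta+1)^{a-1}$ ways for $w$. ∎

**Lemma A.5.** *Let graphs on the same node set share an equitable partition and its quotient matrix. Suppose every node of a set $S$ is a singleton cell and, in each graph, is more central than every node outside $S$. Then every top-$T$ Subgraph GNN with $T\le|S|$ is constant on these graphs.*

*Proof.* For a singleton cell $\{v\}$, the number $(A^k)_{vv}$ is the corresponding diagonal entry of the $k$-th power of the quotient matrix. So centralities on $S$ agree across the graphs. The policy selects the same roots in the same order, and they all lie in $S$. Their labels are constant on cells, so (F2) applies. ∎

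**The graph $G_F$.** Let $F$ be a $d$-regular graph on $p$ labeled *core* nodes, where $d\ge8$, and let $g^2$ divide $p$. Make the following additions, independently of $F$.

1. Arrange the core nodes in $g\times g$ grids. For each row and each column of each grid, add an *anchor* adjacent to its $g$ nodes.
2. Connect the $2p/g\ge6$ anchors in a cycle.
3. Give each anchor a private *tag* of six nodes, all adjacent to it. The tag induces two triangles for the anchors in positions 1, 2 and 4, and a hexagon for all others.

This uses $p(1+14/g)$ nodes. Add isolated nodes to obtain a set $U$ of size $\nu$. The maximum degree so far is $\Delta=\max(d+2,g+8)$. Next add a possibly empty set $W$ of disjoint cliques, each of size at least $\Delta+2$. Finally, add a nonempty set $Z$ of universal nodes.

**Lemma A.6.** *Fix all parameters and let $F$ vary. Every top-$T$ Subgraph GNN with $T\le|Z|+|W|$ is constant on the graphs $G_F$, and some CSE-MPNN of order 3 gives them pairwise different outputs.*

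*Proof.* Partition $U$ into core nodes, anchors, tag nodes and added isolated nodes, and partition $Z\cup W$ into singletons. This partition is equitable, and its quotient matrix does not depend on $F$. Lemmas A.4 and A.5 give the first claim.

For the second, run color refinement from the triangle counts $(A^3)_{vv}/2$. Degrees identify the universal nodes and the tag nodes. The anchors are the remaining nodes that have a tag neighbor. A node in a two-triangle tag lies in one more triangle than a node in a hexagonal tag. So refinement recognizes the set of anchors $\{1,2,4\}$.

Anchor 4 is the only member of this set with no neighbor in it. Anchor 3 is the only anchor with two neighbors in it. Proceeding around the cycle from these two, colors determine the position of every anchor. Each core node is then identified by its row and column anchors.

These rules do not depend on $F$. One further round records which core nodes are adjacent, so the histogram determines the labeled graph $F$. Apply (F1). ∎

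*Proof of Theorem 4.2.* Put $\lambda=d/(p-1)$. Uniformly for $1\le d\le p-2$ with $dp$ even, the number of labeled $d$-regular graphs on $p$ nodes is asymptotic to
$$\sqrt2\,e^{1/4}\big(\lambda^\lambda(1-\lambda)^{1-\lambda}\big)^{\binom p2}\binom{p-1}{d}^p$$
(Liebenau and Wormald, 2024). Let $h_2$ be the binary entropy. Since $\binom{p-1}d\ge2^{(p-1)h_2(\lambda)}/p$, the logarithm of this number is at least
$$\binom p2h_2(\lambda)-p\log p-O(1). \tag{3}$$

(a) We may assume $\varepsilon\le1/3$. Take $\nu=\lfloor\varepsilon n\rfloor$, $g=1$, $p=\lfloor\nu/15\rfloor$ and $|Z|=1$. Let $d$ be the largest even integer not exceeding $\min(m/(2n),(p-1)/2)$. With $C=16$, we have $d\ge8$, $d=\Theta_\varepsilon(m/n)$ and $\Delta=d+2$.

Split the remaining $n-1-\nu$ nodes into cliques of sizes between $\Delta+2$ and $2\Delta+3$. The graph has at most $n(d+4)\le m$ edges, and $|Z|+|W|\ge(1-\varepsilon)n$.

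The first term of (3) is at least $\frac{pd}2\log\frac{p-1}d$. This expression is concave in $d$. Checking $d=8$ and $d=(p-1)/2$ shows that it is at least $2p\log p$ for large $p$. It is also $\Omega_\varepsilon(\Lambda(n,m))$, because $(p-1)/d$ is both at least 2 and $\Omega_\varepsilon(n^2/m)$. So (3) is $\Omega_\varepsilon(\Lambda(n,m))$, and Lemma A.6 gives the claim.

(b) Take $|Z|=T$, $W=\emptyset$ and $g=\lfloor\nu^{1/3}\rfloor$. Let $p$ be the largest multiple of $g^2$ with $p(1+14/g)\le\nu$, and let $d$ be the largest even integer at most $(p-1)/2$. Then $p=(1-o(1))\nu$, and (3) equals $(1/2-o(1))\nu^2$. Apply Lemma A.6.

For the upper bound, consider one round of refinement with labeled roots. It determines the graph induced on the roots, and the multiset of root neighborhoods of the other nodes. Only the $\binom\nu2$ pairs of non-roots remain undetermined. So at most $2^{\binom\nu2}$ non-isomorphic graphs share a histogram. ∎

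### A.3. Proof of Theorem 4.3

(a) Take a hexagon in one graph and two triangles in the other. Add $n-T-6$ isolated nodes to each, followed by $T$ universal nodes. Lemmas A.4(i) and A.5 apply with $S$ the set of universal nodes. The total numbers of triangles differ by two, so CSEs of order 3 separate the graphs.

(b) Let $S$ be the set of roots and put $U=V\setminus S$. The DSS refinement colors pairs $(s,v)\in S\times V$, starting from $\chi(s,v)=\mathbf 1[s=v]$. Write $\xi(v)$ for the multiset of colors $\chi(s,v)$ over $s\in S$. The update is
$$\chi(s,v)\leftarrow\Big(\chi(s,v),\ \{\!\{\chi(s,u)\}\!\}_{u\in\mathcal N(v)},\ \xi(v),\ \{\!\{\xi(u)\}\!\}_{u\in\mathcal N(v)}\Big).$$
On a finite set of inputs, a DSS-GNN simulates any number of these rounds (Bevilacqua et al., 2022).

Suppose no DSS-GNN separates $G$ and $G'$, and refine both jointly until the colors stabilize. The histograms of $\xi$ then agree, and $\xi$ gives equitable partitions with the same quotient matrix. Also, $\chi(s,v)$ determines $\xi(v)$, which determines whether $v\in S$. By (F2), it suffices to show that $\xi(v)$ determines every $(A^k)_{vv}$, by the same rule in both graphs.

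**Step 1: walks that visit a root.** Let $f_j(s,v)$ count the walks of length $j$ from $v$ to $s$ whose nodes, except the last, lie in $U$. We have $f_0(s,v)=(A^0)_{sv}=\mathbf 1[s=v]$, and
$$f_j(s,v)=\mathbf 1[v\in U]\sum_{u\in\mathcal N(v)}f_{j-1}(s,u),\qquad (A^j)_{sv}=\sum_{u\in\mathcal N(v)}(A^{j-1})_{su}.$$
By induction, both quantities are functions of the stable color $\chi(s,v)$. Cutting at the first visit to $S$, the number of closed $k$-walks at $v$ that meet $S$ is
$$\sum_{s\in S}\sum_{j=0}^kf_j(s,v)\,(A^{k-j})_{sv}.$$
This is a function of $\xi(v)$.

**Step 2: walks inside $U$.** The restrictions of $\xi$ to $G[U]$ and $G'[U']$ are equitable, with the same cell sizes and quotient matrix. These graphs have at most five nodes.

Each cell induces a regular graph. A regular graph on at most five nodes is empty, complete, $2K_2$, $C_4$ or $C_5$. It is therefore vertex-transitive and determined by its order and degree.

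A biregular graph between cells of coprime sizes is empty or complete. So the only nontrivial connection between cells is a perfect matching between two cells of size two, and there is at most one such pair of cells.

Now let $v\in U$ and $v'\in U'$ have the same color. Choose isomorphisms cell by cell, starting with one that sends $v$ to $v'$. On a matched pair of cells, choose the second map to respect the matching. Together these maps form an isomorphism $G[U]\to G'[U']$ that sends $v$ to $v'$. The same argument applies to two nodes of one graph. Thus $\xi(v)$ also determines the number of closed $k$-walks at $v$ that avoid $S$. ∎

### A.4. Proof of Theorem 4.4

Assume $\varepsilon\le1/3$. Let $G$ range over the family constructed for Theorem 4.1(b), on at most $\varepsilon n-20$ nodes. Its fibers have size two. Write $X_1=\{x_0,x_1\}$ and read indices modulo 2.

Add nodes $h_a$, $b_a$ and $\ell_{a,t}$ for $a,t\in\{0,1\}$. Add a hexagon $D_0$, a pair of triangles $D_1$, and a clique $W$ that brings the order to $n$. Then add the following edges:

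- $\ell_{a,t}$ is adjacent to $b_a$, to $x_{a+t}$, and to all of $D_t$;
- the *hub* $h_a$ is adjacent to every other node except $b_{a+1}$.

**Step 1: marking alone fails.** Put $Z=\{h_0,h_1\}$, and let $U$ consist of the nodes outside $Z\cup W$. Then $|U|\le\varepsilon n$ and $|W|\ge|U|+1$. By Lemma A.4(ii), the nodes of $W$ are more central than those of $U$. By Lemma A.4(i), both hubs are more central still.

Take as cells the singletons of $Z\cup W\cup\{b_0,b_1\}$, the two sets $\{\ell_{a,0},\ell_{a,1}\}$, the set $D_0\cup D_1$, and the fibers of $G$. Every node of $X_1\cup D_0\cup D_1$ has exactly one neighbor in each set $\{\ell_{a,0},\ell_{a,1}\}$. It follows that this partition is equitable, with a quotient matrix independent of $G$. Apply Lemma A.5 with $S=Z\cup W$.

**Step 2: CSEs alone fail.** Use a second partition. Its cells are the fibers of $G$, the new fibers $\{h_0,h_1\}$, $\{b_0,b_1\}$ and $\{\ell_{0,t},\ell_{1,t}\}$, and the singletons of $W\cup D_0\cup D_1$. It is also equitable, so the action of $A$ on vectors constant on cells is given by a quotient matrix independent of $G$.

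The orthogonal complement of these vectors has an orthonormal basis with one normalized difference per fiber, such as $\hat x=(e_{x_0}-e_{x_1})/\sqrt2$. In this basis,
$$A\hat h=-\hat h+\hat b,\qquad A\hat b=\hat h+\hat\ell_0+\hat\ell_1,\qquad A\hat\ell_t=\hat b+(-1)^t\hat x.$$
So the span of $\hat h$, $\hat b$ and $\hat\ell_0+\hat\ell_1$ is invariant, and $A$ acts on it independently of $G$.

On the rest of the complement, $A$ acts as the bipartite operator of Lemma A.1, now with entries $0,\pm1$, with one extra column for the vector $(\hat\ell_0-\hat\ell_1)/\sqrt2$. The only nonzero entry of that column is $\sqrt2$, in row $X_1$. The rows remain orthogonal, and $d_1$ increases by 2. As in (2), the diagonal entries of all powers depend only on the support.

Summing over the three invariant subspaces shows that $(A^k)_{vv}$ depends only on $k$ and the cell of $v$. Apply (F2).

**Step 3: the hybrid succeeds.** By Step 1, the policy marks a hub. Refine colors starting from this mark and the triangle counts. The other hub becomes solitary by its degree. Both nodes $b_a$ become solitary, since each is the unique non-neighbor of a hub.

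The neighbors of $b_a$ other than $h_a$ are $\ell_{a,0}$ and $\ell_{a,1}$. The degree-six neighbors of $\ell_{a,t}$ are exactly the nodes of $D_t$, and triangle counts on $D_0$ and $D_1$ differ by one. So all four nodes $\ell_{a,t}$ become solitary. Each has one neighbor outside the hubs, the nodes $b_a$ and $D_0\cup D_1$. Hence $x_0$ and $x_1$ become solitary too.

The set $V(G)$ is the component containing $X_1$ after the hubs and the nodes $\ell_{a,t}$ are deleted. Stable colors therefore determine membership in it, and they restrict to an equitable partition of $G$.

Suppose the marked extensions of $G$ and $G'$ have equal stable histograms. Then $G$ with $x_0$ marked and $G'$ with some node of $X_1$ marked have equal histograms in every round. Lemma A.2 gives $G\cong G'$. By (F1), one HyMN model is injective on the family. ∎
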